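\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sinf}{\mathcal{S}_\infty}

\begin{document}

\title{Partial Phase Cohesiveness of Kuramoto Oscillators on Arbitrary Connected Subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In brain networks and other oscillator networks, a group of units can stay close in phase while the others do not. Using the incremental $\infty$-norm, Qin, Kawano, Portoles and Cao proved such partial phase cohesiveness for Kuramoto subnetworks in which every node is adjacent to at least half of the others. In this note we remove the density requirement. Consider any connected, weighted, undirected subnetwork. Let $\delta$ bound the spread of its natural frequencies plus external inputs, and let $\tau$ be its \textit{integrated mixing time}, which is the gain of the linearized dynamics. If $\delta\tau<1$, the phase differences are asymptotically at most $\varphi_s=\arcsin(\delta\tau)$ whenever the initial phases lie in an arc shorter than $\max\{\pi-3\varphi_s,0.28\}$. Conversely, on every such graph, time-varying inputs of spread $\delta$ rule out every bound below $2\arctan(\delta\tau/2)$. The worst-case threshold for cohesiveness is thus determined within a factor of two, and within a factor of $32$ if only constant frequencies are allowed. On dense graphs we recover the invariant sets and the region of attraction of the earlier theorem, with an ultimate bound that is smaller unless the graph is complete and uniformly weighted. We also reduce the factor $\sqrt n$ in the algebraic connectivity condition for $n$ oscillators to the optimal order $\ln n$.
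\end{abstract}

\section{Introduction}

Coherent oscillations are thought to determine which neuronal populations can communicate \cite{fries}. For this to be selective, some populations must keep their phases together while receiving input from others that drift. Networks of Kuramoto oscillators, arranged in densely connected communities with sparse links between them, are a common model of such activity \cite{schmidt}. The mathematical question is how well connected a subnetwork must be in order to withstand both its own heterogeneity and the forcing from outside.

Qin, Kawano, Portoles and Cao \cite{qin} gave two answers. The first uses the incremental $2$-norm, following \cite{jadbabaie,db12}. It applies to any connected subnetwork of $n$ oscillators, but the algebraic connectivity must exceed the spread of the inputs by a factor of order at least $\sqrt n$. Their second and main answer \cite[Theorem 2]{qin} uses the incremental $\infty$-norm and extends the result of \cite{db11} for complete graphs. It has no such factor and gives a large region of attraction. However, it requires every node to have more than $(n-2)/2$ neighbors, which is identified in \cite{qin} as the drawback of the method.

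Related $\infty$-norm conditions are known for graphs of diameter two \cite{gushchin}, for time-varying networks \cite{luatay} and for dense graphs \cite{ling}. They show that the set of configurations of a given width is invariant, and they rely on common neighbors to do so. On general graphs, synchronization from a half circle is known for sufficiently large coupling \cite{zhangzhu}, and partial locking has been analyzed for all-to-all coupling \cite{haryoo,bronski}. Another line of work tests for the existence of a phase-locked state by solving the linearized equations \cite{dcb,jafarpour,bacic}. Those tests concern constant frequencies, so they do not cover a subnetwork driven by drifting neighbors. We know of no earlier condition for cohesiveness under such forcing that is tight up to an absolute constant on every graph.

The main contribution of this note is a condition of this kind. Let $\delta$ bound the spread of the inputs to a connected undirected subnetwork. The largest phase difference that such inputs can produce in the linearized system is $\delta\tau$, where $\tau$ depends only on the weighted graph. Let $\varphi^*$ be the worst asymptotic phase difference of the nonlinear system started from equal phases, over all time-varying inputs of spread at most $\delta$. We prove that, if $\delta\tau<1$,
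\begin{equation}\label{eq:two-sided}
2\arctan(\delta\tau/2)\le\varphi^*\le\arcsin(\delta\tau).
\end{equation}
The upper bound is attained on uniformly weighted complete graphs, and it comes with a region of attraction whose width depends only on $\delta\tau$ (Theorem \ref{th:main}). The hypothesis $\delta\tau<1$ is implied by each of the two conditions in \cite{qin}. It cannot be relaxed beyond $\delta\tau\le2$ on any graph, nor beyond $\delta\tau\le32$ if the inputs are arbitrary constants of spread at most $\delta$ (Theorem \ref{th:converse}). For nearly equal initial phases, we also give a condition that uses the individual frequencies and external degrees (Theorem \ref{th:node}).

The proof combines two classical devices. One is the half-angle tangent substitution, used for identical oscillators by Watanabe and Strogatz \cite{ws}. Applied from the two ends of a suitably moving arc, it turns the Kuramoto equations into two linear differential inequalities. The other is the maximal coupling of Markov chains \cite{griffeath,pitman}, which we use in an analytic form to combine these inequalities.

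Section \ref{sec:setup} formulates the problem, and Section \ref{sec:tau} defines and estimates $\tau$. Section \ref{sec:main} contains the theorems and compares them with earlier results. Section \ref{sec:ex} treats two families of sparse networks.

\textit{Notations}: The all-one vector is $\one$, and $e_i$ is the $i$th unit vector. For $w\in\R^n$, the mean of the entries is $\bar w$, and the extreme entries are $w_{\max}$ and $w_{\min}$. Inequalities between vectors, $|w|$ and $w^\pm:=\max\{\pm w,0\}$ are taken entrywise. The pseudoinverse of $L$ is $L^\dagger$. Relations involving derivatives of Lipschitz functions hold almost everywhere.

\section{Problem Setup}\label{sec:setup}

Consider a finite network
\begin{equation}\label{eq:full}
\dot\theta_k=\omega_k+\sum\nolimits_l a_{kl}\sin(\theta_l-\theta_k),
\end{equation}
with $a_{kl}=a_{lk}\ge0$ and $a_{kk}=0$. The subnetwork of interest consists of the oscillators $1,\dots,n$, where $n\ge2$. In the two-level model of \cite{qin}, it is a union of $r$ communities of size $N$, and $n=Nr$. Let $\mathcal G$ be its graph, $Z=[z_{kl}]:=[a_{kl}]_{k,l\le n}$ its adjacency matrix, $L:=\operatorname{diag}(Z\one)-Z$ its Laplacian, and $\lambda_2$ the second smallest eigenvalue of $L$. \textit{We assume throughout that $\mathcal G$ is connected.}

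Let $x\in\R^n$ be a continuous lift of the phases in $\mathcal G$, and let $\varpi:=[\omega_1,\dots,\omega_n]^\top$. Collect the external degrees $d_k^{\rm ex}:=\sum_{l>n}a_{kl}$ in the vector $d^{\rm ex}$. Along any solution of \eqref{eq:full},
\begin{equation}\label{eq:model}
\dot x_k=u_k(t)+\sum\nolimits_{l=1}^n z_{kl}\sin(x_l-x_k),
\end{equation}
where $|u_k(t)-\varpi_k|\le d^{\rm ex}_k$. We measure spreads by the incremental $\infty$-norm
\[
V(w):=\|B_c^\top w\|_\infty=w_{\max}-w_{\min},
\]
where $B_c$ is the incidence matrix of the complete graph.

\begin{definition}
Given $\delta\ge0$, an input $u$ is \textit{admissible} if it is measurable, locally bounded and satisfies $V(u(t))\le\delta$ for all $t$. For $\varphi\in[0,\pi)$, the set $\Sinf(\varphi)$ consists of the configurations in which the $n$ phases of $\mathcal G$ lie in a closed arc of length $\varphi$.
\end{definition}

The inputs generated by \eqref{eq:full} are admissible with
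\begin{equation}\label{eq:delta}
\delta=\max_{k\ne l}\,(\varpi_k-\varpi_l+d_k^{\rm ex}+d_l^{\rm ex}),
\end{equation}
and we use this value whenever we refer to \eqref{eq:full}. As in \cite{qin}, \textit{partial phase cohesiveness} means convergence to $\Sinf(\varphi)$ for some $\varphi<\pi/2$.

\begin{remark}\label{rem:lift}
If $V(x)\le\pi$, then $V(x)$ is the length of the shortest arc containing the phases. Hence a solution that stays in $\Sinf(\varphi)$ during a time interval has a continuous lift with $V(x)\le\varphi$ on that interval. In \cite{qin}, the set $\Sinf(\varphi)$ is defined by pairwise geodesic distances. The two definitions agree for $\varphi<2\pi/3$, and for larger $\varphi$ the proof in \cite{qin} also works with arcs.
\end{remark}

\section{Integrated Mixing Time}\label{sec:tau}

The matrix $P_s:=e^{-Ls}$ is symmetric and stochastic. It is the transition matrix of the random walk on $\mathcal G$ with jump rates $z_{kl}$.

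\begin{definition}
For $i\ne j$, let
\[
\mu_{ij}(s):=P_s(e_i-e_j),\qquad \rho_{ij}(s):=\tfrac12\|\mu_{ij}(s)\|_1 .
\]
The \textit{integrated mixing time} of $\mathcal G$ is
\[
\tau:=\max_{i\ne j}\int_0^\infty\rho_{ij}(s)\,ds .
\]
\end{definition}

For every $h$ with $\one^\top h=0$, we have
\begin{equation}\label{eq:dual}
\max_{V(w)\le1}h^\top w=\one^\top h^+=\one^\top h^-=\tfrac12\|h\|_1 .
\end{equation}
Thus $\rho_*(s):=\max_{i\neq j}\rho_{ij}(s)\le1$ is the operator seminorm of $P_s$ induced by $V$. In particular, it is submultiplicative and nonincreasing. Also, the linearized system $\dot\xi=u-L\xi$, $\xi(0)=0$, satisfies $\xi_i(t)-\xi_j(t)=\int_0^t\mu_{ij}(s)^\top u(t-s)\,ds$. By \eqref{eq:dual}, the supremum of $V(\xi(t))$ over all times and admissible inputs is exactly $\delta\tau$.

The following estimates are standard for Markov chains. They involve the continuous-time Dobrushin coefficient
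\[
\kappa:=\min_{i\ne j}\kappa_{ij},\qquad
\kappa_{ij}:=2z_{ij}+\sum_{k\ne i,j}\min\{z_{ik},z_{jk}\}.
\]
The numbers $\kappa_{ij}$ also appear in \cite{gushchin}.

\begin{proposition}\label{pr:tau}
Let $\Delta$ be the largest weighted degree of $\mathcal G$, and $D$ its diameter counted in edges. Then:
\begin{enumerate}
\item[(i)] $\rho_*(s)\le e^{-\kappa s}$, and so $\tau\le1/\kappa$ if $\kappa>0$;
\item[(ii)] $1\le\lambda_2\tau\le1+\frac12\ln(n/2)$;
\item[(iii)] $\tau\ge D/(4\Delta)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(i) As $s\downarrow0$,
\[
\rho_{ij}(s)=1-\sum\nolimits_k\min\{(P_s)_{ik},(P_s)_{jk}\}=1-\kappa_{ij}s+O(s^2).
\]
Hence $\rho_*(s)\le\rho_*(s/m)^m\to e^{-\kappa s}$ as $m\to\infty$.

(ii) By the Cauchy--Schwarz inequality, $\rho_{ij}(s)\le\min\{1,\sqrt{n/2}\,e^{-\lambda_2s}\}$. Integration gives the upper bound. For the lower bound, take an eigenvector $w$ for $\lambda_2$ with $V(w)=w_i-w_j=1$. Then $\rho_{ij}(s)\ge\mu_{ij}(s)^\top w=e^{-\lambda_2s}$.

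(iii) Take $i,j$ at distance $D$, and let $w_k:=\operatorname{dist}(k,j)/D$. Then $V(w)=1$ and $\|P_sw-w\|_\infty\le s\|Lw\|_\infty\le s\Delta/D$. Therefore $\rho_{ij}(s)\ge1-2s\Delta/D$, and we integrate over $[0,D/(2\Delta)]$.
\end{IEEEproof}

For constant inputs, the corresponding steady-state gain is
\[
\tau_0:=\tfrac12\max_{i\ne j}\|L^\dagger(e_i-e_j)\|_1 .
\]
The equivalence of such mixing parameters for reversible chains goes back to \cite{aldous,alw}. We include a proof with an explicit constant, using a maximal function in the spirit of \cite{bhp}. It is needed only for Theorem \ref{th:converse}(ii).

\begin{proposition}\label{pr:static}
It holds that $\tau\le16\tau_0$.
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:dual}, $V(L^\dagger g)\le\tau_0V(g)$ for all $g$. Taking an eigenvector shows that $\lambda_2\tau_0\ge1$.

Let $\bar w=0$ and $V(w)\le1$, so that $\|w\|_\infty\le1$ and $\|w\|_2\le\sqrt n/2$. Define $g_k:=\sup_{s\ge2\tau_0}|(P_sw)_k|\in[0,1]$. Since $P_sw\to0$, we have $g\le\int_{2\tau_0}^\infty|LP_sw|\,ds$. For $s\ge2\tau_0$, the function $\lambda\mapsto\lambda e^{-\lambda s}$ decreases on $[\lambda_2,\infty)$, and so $\|LP_sw\|_2\le\lambda_2e^{-\lambda_2s}\|w\|_2$. It follows that $\bar g\le\|g\|_2/\sqrt n\le e^{-2}/2$.

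For $s\in[0,6\tau_0]$, we have $|P_{8\tau_0}w|\le P_s|P_{8\tau_0-s}w|\le P_sg$. Averaging over $s$ gives
\[
|P_{8\tau_0}w|\le\bar g\one+\frac{(I-P_{6\tau_0})L^\dagger g}{6\tau_0}
\le\Big(\frac{e^{-2}}2+\frac16\Big)\one\le\frac14\one,
\]
because each entry of $(I-P_{6\tau_0})L^\dagger g$ is at most $V(L^\dagger g)\le\tau_0$. Thus $\rho_*(8\tau_0)\le1/2$, and $\tau\le8\tau_0\sum_{m\ge0}2^{-m}=16\tau_0$.
\end{IEEEproof}

\section{Incremental $\infty$-Norm on Connected Graphs}\label{sec:main}

\subsection{Main Results}

On a sparse graph, the leading oscillator may have all its neighbors at its own phase, and so may the trailing one. Then nothing opposes the inputs at that instant, and $V$ is not a Lyapunov function. We therefore estimate $V$ over a whole time interval. The first step is to enclose the phases in an arc whose velocity stays within the range of the inputs.

\begin{lemma}\label{le:arc}
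Let $x$ solve \eqref{eq:model} with an admissible input, and let $V(x)\le\varphi<\pi$ on an interval $J=[0,t]$ or $J=[0,\infty)$. Then there is a locally Lipschitz function $c$ on $J$ such that $y:=x-c\one$ satisfies
\begin{gather*}
y\in[0,\varphi]^n,\qquad u_{\min}\le\dot c\le u_{\max},\\
|y_k(0)-\varphi/2|\le V(x(0))/2\quad\text{for all }k.
\end{gather*}
\end{lemma}
\begin{IEEEproof}
After subtracting $\int_0^s u_{\max}$ from all phases, we may assume $u_{\max}=0$. Since $V(x)<\pi$, the coupling term is nonpositive at a largest entry of $x$ and nonnegative at a smallest one. Hence $x_{\max}$ is nonincreasing, and $\frac{d}{ds}x_{\min}\ge u_{\min}$. Put $c_0:=(x_{\max}(0)+x_{\min}(0)-\varphi)/2$ and
\[
c(s):=\min\Big\{c_0,\ \min_{0\le\sigma\le s}x_{\min}(\sigma)\Big\}.
\]
Then $c(0)=c_0$, which gives the claim about $y(0)$, and $c\le x_{\min}$. For $\sigma\le s$,
\[
x_{\max}(s)-\varphi\le x_{\max}(\sigma)-\varphi\le x_{\min}(\sigma).
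\]
Also $x_{\max}(s)-\varphi\le x_{\max}(0)-\varphi\le c_0$. Thus $x_{\max}-\varphi\le c$, and $y\in[0,\varphi]^n$.

Finally, let $s\le\sigma\le s'$. Since $u_{\min}\le0$, we have $x_{\min}(\sigma)\ge c(s)+\int_s^{s'}u_{\min}$. Therefore $\int_s^{s'}u_{\min}\le c(s')-c(s)\le0$.
\end{IEEEproof}

The second step removes the nonlinearity from the coupling. Let $f(a):=\tan(a/2)$, fix $\varphi\in(0,\pi)$, and put $T:=f(\varphi)$. On $[0,\varphi]$, the function $f$ is increasing and convex, and
\begin{equation}\label{eq:fprime}
\frac12\le f'=\frac{1+f^2}2\le\frac{T}{\sin\varphi}.
\end{equation}
Let $c$ be any locally Lipschitz function for which $y=x-c\one\in[0,\varphi]^n$. Define $v:=u-\dot c\one$ and
\begin{align*}
F_k&:=f(y_k), & p_k&:=f'(y_k)v_k,\\
G_k&:=f(\varphi-y_k), & q_k&:=f'(\varphi-y_k)v_k .
\end{align*}

\begin{lemma}\label{le:sub}
We have $F,G\ge0$, $F+G\le T\one$, and
\begin{equation}\label{eq:sub}
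\dot F\le-LF+p,\qquad \dot G\le-LG-q .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By convexity, $0\le f(a)\le Ta/\varphi$ on $[0,\varphi]$, which gives the first two claims. Let $a,b\in[0,\varphi]$ and $\eta:=(b-a)/2$. From
\begin{gather*}
f(b)-f(a)=\frac{\sin\eta}{\cos\frac a2\cos\frac b2},\quad
f'(a)\sin2\eta=\frac{\sin\eta\cos\eta}{\cos^2\frac a2},\\
\cos\tfrac a2=\cos\tfrac b2\cos\eta+\sin\tfrac b2\sin\eta,
\end{gather*}
we obtain
\[
f(b)-f(a)-f'(a)\sin(b-a)=\frac{f(b)\sin^2\eta}{\cos^2\frac a2}\ge0 .
\]
Consequently,
\begin{align*}
\dot F_k&=p_k+\sum\nolimits_l z_{kl}f'(y_k)\sin(y_l-y_k)\\
&\le p_k+\sum\nolimits_l z_{kl}(F_l-F_k).
\end{align*}
The vector $\varphi\one-y$ solves \eqref{eq:model} with input $-v$, so the same computation applies to $G$.
\end{IEEEproof}

The third step follows two random walks backward in time from nodes $i$ and $j$. Mass that the two walks have in common is removed as soon as it appears, so that the inputs act only on the remaining mass $\rho_{ij}$.

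\begin{lemma}\label{le:key}
Suppose $y\in[0,\varphi]^n$ on $[0,t]$. For $i\ne j$, write $\mu=\mu_{ij}$ and $\rho=\rho_{ij}$. Then
\begin{align}
F_i(t)&+G_j(t)\le(1-\rho(t))T\nonumber\\
&+\mu^+(t)^\top F(0)+\mu^-(t)^\top G(0)\nonumber\\
&+\int_0^t\big[\mu^+(s)^\top p(t-s)-\mu^-(s)^\top q(t-s)\big]ds.\label{eq:key}
\end{align}
\end{lemma}
\begin{IEEEproof}
The functions $\mu^\pm$ are Lipschitz. Since $\mu=\mu^+-\mu^-$ and $\dot\mu=-L\mu$, there is a single vector function $\nu$ such that
\[
\tfrac{d}{ds}\mu^+=-L\mu^+-\nu,\qquad \tfrac{d}{ds}\mu^-=-L\mu^--\nu .
\]
For $\varepsilon>0$, we have $\mu^+(s+\varepsilon)=(P_\varepsilon\mu(s))^+\le P_\varepsilon\mu^+(s)$. Letting $\varepsilon\downarrow0$ shows that $\nu\ge0$. Moreover, $\one^\top\mu^+=\rho$ gives $\one^\top\nu=-\dot\rho$.

Let $H(s):=\mu^+(s)^\top F(t-s)+\mu^-(s)^\top G(t-s)$. When we differentiate and use \eqref{eq:sub}, the terms containing $L$ cancel. Hence
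\begin{align*}
\dot H&\ge-\nu^\top(F+G)-(\mu^+)^\top p+(\mu^-)^\top q\\
&\ge T\dot\rho-(\mu^+)^\top p+(\mu^-)^\top q,
\end{align*}
where $F,G,p,q$ are evaluated at $t-s$. Now integrate over $[0,t]$, using $H(0)=F_i(t)+G_j(t)$ and $\rho(0)=1$.
\end{IEEEproof}

We can now state the main result. By \eqref{eq:delta}, it applies to \eqref{eq:full} whatever the oscillators outside $\mathcal G$ do.

\begin{theorem}\label{th:main}
Suppose that
\begin{equation}\label{eq:cond}
\delta\tau<1,
\end{equation}
and define
\begin{gather*}
\varphi_s:=\arcsin(\delta\tau),\qquad \varphi_m:=\pi-\varphi_s,\\
\varphi_a:=\pi+\varphi_s-4\arctan\big(2\tan(\varphi_s/2)\big).
\end{gather*}
Then $\varphi_a\ge\max\{\pi-3\varphi_s,0.28\}$, and the following statements hold for \eqref{eq:model} with any admissible input.
\begin{enumerate}
\item[(i)] Every solution with $\limsup_{t\to\infty}V(x(t))<\varphi_m$ satisfies $\limsup_{t\to\infty}V(x(t))\le\varphi_s$.
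\item[(ii)] If $V(x(0))<\varphi_a$, then $\sup_{t\ge0}V(x(t))<\varphi_m$, and the solution converges to $\Sinf(\varphi_s)$.
\item[(iii)] Suppose the stronger condition $\delta<\kappa$ holds. Then $\Sinf(\varphi)$ is positively invariant for every $\varphi\in(0,\pi)$ with $\kappa\sin\varphi\ge\delta$, and every solution with $V(x(0))<\pi-\arcsin(\delta/\kappa)$ converges to $\Sinf(\varphi_s)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
As a function of $\varphi_s\in[0,\pi/2]$, the angle $\varphi_a$ has derivative $-3/(1+4\tan^2(\varphi_s/2))\in[-3,0)$. Its values at the endpoints are $\pi$ and $3\pi/2-4\arctan2>0.28$. This proves the lower bound on $\varphi_a$.

We derive one inequality from which (i)--(iii) follow. Suppose $V(x)\le\varphi$ on $[0,t]$, where $\varphi\in(0,\pi)$, and take $c$ from Lemma \ref{le:arc}. Choose $i\ne j$ with $x_i(t)-x_j(t)=V(x(t))$. By convexity,
\[
F_i(t)+G_j(t)\ge2\tan\frac{\varphi+V(x(t))}4 .
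\]
All entries of $F(0)$ and $G(0)$ are at most $\tan\frac{\varphi+V(x(0))}4$. Since $u_{\max}-\dot c$ and $\dot c-u_{\min}$ are nonnegative, \eqref{eq:fprime} gives
\[
p_k\le\frac{T(u_{\max}-\dot c)}{\sin\varphi},\qquad
-q_k\le\frac{T(\dot c-u_{\min})}{\sin\varphi}.
\]
The vectors $\mu^+$ and $\mu^-$ have the same total mass $\rho_{ij}$, so $\dot c$ cancels when these bounds are inserted in \eqref{eq:key}. We obtain
\begin{align}
2\tan\frac{\varphi+V(x(t))}4&\le(1-\rho_{ij}(t))T\nonumber\\
&\quad+2\rho_{ij}(t)\tan\frac{\varphi+V(x(0))}4\nonumber\\
&\quad+\frac{T\delta}{\sin\varphi}\int_0^t\rho_{ij}(s)\,ds.\label{eq:master}
\end{align}
If $V(x(t))=\varphi$, the left side equals $2T$.

(i) Let $\ell:=\limsup_{t\to\infty}V(x(t))<\varphi_m$. We may assume $\ell>0$. Fix $\varphi\in(\ell,\pi)$, and move the time origin so that $V(x)\le\varphi$ from then on. Apply \eqref{eq:master} along a sequence of times tending to infinity on which $V(x)\to\ell$. Since $\rho_*(t)\to0$,
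\[
2\tan\frac{\varphi+\ell}4\le\Big(1+\frac{\delta\tau}{\sin\varphi}\Big)\tan\frac\varphi2 .
\]
Letting $\varphi\downarrow\ell$ yields $\sin\ell\le\delta\tau$. As $\ell<\varphi_m$, this implies $\ell\le\varphi_s$.

(ii) Define $\psi(\varphi):=4\arctan(\frac12\tan\frac\varphi2)-\varphi$. Then $\psi(\varphi)<\varphi$, and $\psi(\varphi)\to\varphi_a$ as $\varphi\uparrow\varphi_m$. Hence we can choose $\varphi\in(\pi/2,\varphi_m)$ with $V(x(0))\le\psi(\varphi)$, that is,
\[
2\tan\frac{\varphi+V(x(0))}4\le T .
\]
Suppose that $V(x)$ reaches $\varphi$, and let $t$ be the first such time. Then \eqref{eq:master} gives $2T\le T+T\delta\tau/\sin\varphi$. This contradicts $\sin\varphi>\delta\tau$. Therefore $V(x)<\varphi<\varphi_m$ at all times, and (i) applies.

(iii) Let $\kappa\sin\varphi\ge\delta$ and $V(x(0))<\varphi$. Suppose that $V(x)$ first reaches $\varphi$ at time $t$. We have $\rho_{ij}(t)>0$ because $P_t$ is invertible. Then \eqref{eq:master} and Proposition \ref{pr:tau}(i) give
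\[
2T<(1+\rho_{ij}(t))T+(1-e^{-\kappa t})T\le2T,
\]
a contradiction. The case $V(x(0))=\varphi$ follows by continuous dependence on $x(0)$, with the input held fixed. This proves invariance. If $V(x(0))<\pi-\arcsin(\delta/\kappa)$, choose $\varphi>\pi/2$ strictly between these two numbers. Then $V(x)\le\varphi$ at all times. Since $\delta\tau\le\delta/\kappa$, we have $\varphi<\varphi_m$, and (i) applies.
\end{IEEEproof}

\begin{remark}
On the complete graph with weight $K$, we have $\tau=1/\kappa=1/(nK)$. For $u=\delta e_1$ and $x_2=\dots=x_n$, the difference $\eta=x_1-x_2$ obeys $\dot\eta=\delta-nK\sin\eta$. Thus neither the constant $1$ in \eqref{eq:cond} nor the formula for $\varphi_s$ can be improved in general.
\end{remark}

\subsection{Necessary Conditions}

The next result shows that $\tau$ is the right quantity on each individual graph.

\begin{theorem}\label{th:converse}
Let $\varphi\in(0,\pi)$.
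\begin{enumerate}
\item[(i)] If $\delta\tau>2\tan(\varphi/2)$, there is an admissible input for which no solution of \eqref{eq:model} stays in $\Sinf(\varphi)$ from some time on.
\item[(ii)] If $\delta\tau>32\tan(\varphi/2)$, this input can be chosen constant. It is then realized by \eqref{eq:full} with $d^{\rm ex}=0$ and $V(\varpi)=\delta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Let the pair $(i,j)$ attain $\tau$, and write $\mu=\mu_{ij}$ and $\rho=\rho_{ij}$. Choose $t$ so large that
\begin{equation}\label{eq:long}
\delta\int_0^t\rho(s)\,ds>2T(1+\rho(t)).
\end{equation}
For $s\in(0,t]$, set $u_k(t-s):=\delta$ if $\mu_k(s)>0$, and $u_k(t-s):=0$ otherwise. Extend $u$ with period $t$.

Suppose that a solution stays in $\Sinf(\varphi)$ during one of these periods, which we shift to $[0,t]$. Take the lift from Remark \ref{rem:lift} and $c$ from Lemma \ref{le:arc}. Since $0\le\dot c\le\delta$, we have $v_k(t-s)\ge0$ where $\mu_k(s)>0$, and $v_k(t-s)\le0$ elsewhere. From $f'\ge1/2$ and $\one^\top\mu=0$, it follows that
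\begin{equation}\label{eq:sign}
(\mu^-)^\top p-(\mu^+)^\top q\le-\tfrac12\mu^\top v=-\tfrac12\mu^\top u=-\tfrac12\delta\rho .
\end{equation}
Apply Lemma \ref{le:key} to the pair $(j,i)$, which exchanges $\mu^+$ and $\mu^-$. Using $0\le F,G\le T\one$, we obtain
\[
0\le(1+\rho(t))T-\frac\delta2\int_0^t\rho(s)\,ds,
\]
contrary to \eqref{eq:long}.

(ii) By Proposition \ref{pr:static}, $\delta\tau_0>2T$. Let $h=L^\dagger(e_i-e_j)$ attain $\tau_0$. Set $u_k:=\delta$ if $h_k>0$, and $u_k:=0$ otherwise, so that $h^\top u=\delta\tau_0$. Since $Lh=e_i-e_j$, we can define
\[
\nu:=e_i-Lh^+=e_j-Lh^- .
\]
If $h_k\le0$ then $(Lh^+)_k\le0$, and if $h_k\ge0$ then $(Lh^-)_k\le0$. Hence $\nu\ge0$. Also $\one^\top\nu=1$.

Suppose that a solution stays in $\Sinf(\varphi)$ from some time on, and take $c$ from Lemma \ref{le:arc}. The function $H:=(h^+)^\top G+(h^-)^\top F$ is nonnegative. Lemma \ref{le:sub} and the sign argument in \eqref{eq:sign}, with $h$ in place of $\mu$, give
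\[
\dot H\le-G_i-F_j+\nu^\top(F+G)-\tfrac12h^\top u\le T-\tfrac12\delta\tau_0 .
\]
The right side is a negative constant, which is impossible.
\end{IEEEproof}

Theorems \ref{th:main}(ii) and \ref{th:converse}(i) together prove \eqref{eq:two-sided}. Taking $\varphi=\pi/2$, we see that the critical spread $\delta$ for cohesiveness from equal phases under all admissible inputs lies in $[1/\tau,2/\tau]$. For constant inputs it lies in $[1/\tau,32/\tau]$. Part (i) concerns the whole class of admissible inputs; we do not claim that its input is generated by a given outside network.

\subsection{Node-Dependent Bounds}

The number $\delta$ does not record which nodes are forced or how the frequencies are arranged. Lemma \ref{le:key} can also use this information. Let $b_k:=|\varpi_k-\bar\varpi|+d^{\rm ex}_k+\overline{d^{\rm ex}}$, and define
\begin{align*}
\Lambda&:=\max_{i\ne j}\,\sup_{t\ge0}\int_0^t\big[\mu_{ij}(s)^\top\varpi+|\mu_{ij}(s)|^\top d^{\rm ex}\big]ds,\\
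\Gamma&:=\max_{i\ne j}\int_0^\infty|\mu_{ij}(s)|^\top b\,ds .
\end{align*}
Here $\Lambda$ is the peak response of the linearized system to inputs with $|u-\varpi|\le d^{\rm ex}$. Since $\one^\top\mu_{ij}=0$, we have $0\le\Lambda\le\Gamma$.

\begin{theorem}\label{th:node}
Suppose that $\Lambda\Gamma\le1/16$. Then every solution of \eqref{eq:full} with $V(x(0))\le1/\max\{16,64\Gamma\}$ satisfies
\[
\limsup_{t\to\infty}V(x(t))\le\Lambda(1+6\Lambda\Gamma).
\]
\end{theorem}
\begin{IEEEproof}
Suppose $V(x)\le R$ on $[0,t]$, where $0<R\le1/2$. Use Lemma \ref{le:key} with $\varphi=2R$ and $c=\bar x-R$, so that $T=\tan R$. The symmetry of $Z$ gives $\dot c=\bar u$, and hence $|v|\le b$. Since $f'=(1+f^2)/2$, the integrand in \eqref{eq:key} is at most $\frac12\mu^\top u+\frac12T^2|\mu|^\top b$. The integral is thus at most $(\Lambda+\Gamma T^2)/2$.

For any $k,l$, the numbers $y_k(0)$ and $2R-y_l(0)$ lie in $[0,2R]$, and their sum is at most $2R+V(x(0))$. Convexity then gives $F_k(0)+G_l(0)\le T+f(V(x(0)))$. For a pair attaining $V(x(t))$, the inequality $f(a)\ge a/2$ gives $F_i(t)+G_j(t)\ge R+V(x(t))/2$. Therefore
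\[
V(x(t))\le\Lambda+2(T-R)+\Gamma T^2+2\rho_*(t)f(V(x(0))).
\]
On $[0,1/2]$, we have $\tan a\le a+\frac38a^3\le1.094\,a$. Thus
\begin{equation}\label{eq:node}
V(x(t))\le\Lambda+\tfrac34R^3+\tfrac65\Gamma R^2+1.1\,\rho_*(t)V(x(0)).
\end{equation}

Take $R=R_0:=1/\max\{2,8\Gamma\}$. The assumptions and $\Lambda\le\Gamma$ give $\Lambda\le R_0/2$ and $V(x(0))\le R_0/8$. The right side of \eqref{eq:node} is then at most $0.975R_0$. So $V(x)$ never reaches $R_0$, and $\ell:=\limsup_{t\to\infty}V(x(t))<R_0$.

Now apply \eqref{eq:node} with $R\in(\ell,R_0)$ after moving the time origin. Letting $t\to\infty$ and then $R\downarrow\ell$, we obtain
\[
\ell\le\Lambda+\tfrac34\ell^3+\tfrac65\Gamma\ell^2\le\Lambda+0.3375\,\ell .
\]
Hence $\ell\le1.51\Lambda$. Substituting this into the middle expression and using $\Lambda\le\Gamma$ yields $\ell\le\Lambda+6\Gamma\Lambda^2$.
\end{IEEEproof}

For instance, if $d^{\rm ex}=0$ and $\varpi-\bar\varpi\one$ is an eigenvector of $L$ with eigenvalue $\lambda$, then $\Lambda=\delta/\lambda$ and $\Gamma\le2\delta\tau$. Theorem \ref{th:node} applies when $\delta\tau\le\sqrt{\lambda\tau/32}$, which goes beyond \eqref{eq:cond} if $\lambda\tau>32$.

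\subsection{Comparisons}

We begin with the main theorem of \cite{qin}. Let $K_m$ be the largest edge weight and $D_s^{\rm in}$ the smallest weighted degree of $\mathcal G$. Put
\[
\delta_0:=V(\varpi)+2d^{\rm ex}_{\max},\qquad \kappa_0:=2D_s^{\rm in}-(n-2)K_m .
\]
In this notation, \cite[Theorem 2]{qin} assumes $\delta_0<\kappa_0$ and defines $\varphi_s^0\in[0,\pi/2)$ by
\[
\sin\varphi_s^0=1-\frac{\kappa_0-\delta_0}{nK_m}.
\]
It asserts that $\Sinf(\varphi)$ is invariant for $\varphi$ between $\varphi_s^0$ and $\pi-\varphi_s^0$, and that solutions with $V(x(0))<\pi-\varphi_s^0$ converge to $\Sinf(\varphi_s^0)$.

\begin{corollary}
If $\delta_0<\kappa_0$, then
\[
\delta\tau\le\frac\delta\kappa\le\frac{\delta_0}{\kappa_0}\le\sin\varphi_s^0<1 .
\]
Hence Theorem \ref{th:main}(iii) gives the above invariance for $\varphi\in(0,\pi)$ and the above convergence. Moreover, $\varphi_s<\varphi_s^0$ unless $\mathcal G$ is complete with equal weights.
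\end{corollary}
\begin{IEEEproof}
Clearly $\delta\le\delta_0$. Summing $\min\{z_{ik},z_{jk}\}\ge z_{ik}+z_{jk}-K_m$ over $k\ne i,j$ gives $\kappa\ge\kappa_0$. With Proposition \ref{pr:tau}(i), this proves the first two inequalities. The third follows from $\delta_0/\kappa_0=1-(\kappa_0-\delta_0)/\kappa_0$ and $\kappa_0\le nK_m$. It is strict unless $D_s^{\rm in}=(n-1)K_m$.
\end{IEEEproof}

Next, we compare with the $2$-norm conditions.

\begin{corollary}\label{co:spec}
Statements (i) and (ii) of Theorem \ref{th:main} hold if
\begin{equation}\label{eq:spec}
\lambda_2>\big(1+\tfrac12\ln(n/2)\big)\delta .
\end{equation}
The factor in \eqref{eq:spec} cannot be replaced by one that is $o(\ln n)$, even if $d^{\rm ex}=0$.
\end{corollary}
\begin{IEEEproof}
The first claim follows from Proposition \ref{pr:tau}(ii). For the second, take a family of $3$-regular expanders with unit weights. Then $\lambda_2$ is bounded away from zero, and $\tau$ is at least of order $\ln n$ by Proposition \ref{pr:tau}(iii). For $\delta=33/\tau$, the ratio $\lambda_2/\delta$ is at least of order $\ln n$. Yet Theorem \ref{th:converse}(ii) provides frequencies for which no solution stays in $\Sinf(\pi/2)$ from some time on.
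\end{IEEEproof}

The condition in \cite[Theorem 1]{qin}, which extends \cite[Theorem 4.6]{db12}, is
\[
\lambda_2>\|B_c^\top\varpi\|_2+\big\||B_c|^\top d^{\rm ex}\big\|_2 .
\]
Choose $u$ with $|u-\varpi|\le d^{\rm ex}$ and $V(u)=\delta$. The right side is at least $\|B_c^\top u\|_2=\sqrt n\,\|u-\bar u\one\|_2\ge\sqrt{n/2}\,\delta$. Since $a\ge1+\ln a$, that condition implies \eqref{eq:spec}.

Finally, the following observation shows the limit of arguments based on the invariance of $\Sinf(\varphi)$. The obstruction for graphs of diameter above two was noted in \cite[Remark 3]{gushchin}.

\begin{proposition}\label{pr:inv}
If $\varphi\in(0,\pi)$ and $\Sinf(\varphi)$ is positively invariant for all admissible inputs, then $\kappa\sin\varphi\ge\delta$.
\end{proposition}
\begin{IEEEproof}
Let $\kappa_{ij}=\kappa$ and $u=\delta e_i$. Set $x_i=\varphi$ and $x_j=0$. For $k\neq i,j$, set $x_k=\varphi$ if $z_{ik}\ge z_{jk}$, and $x_k=0$ otherwise. Then $\dot x_i-\dot x_j=\delta-\kappa\sin\varphi$, which must be nonpositive.
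\end{IEEEproof}

Thus the invariance condition in Theorem \ref{th:main}(iii) is exact. Since $\kappa=0$ on every graph of diameter at least three, invariance is unavailable there when $\delta>0$, whereas parts (i) and (ii) still apply. Conditions that use the individual frequencies, such as the pairwise condition of \cite{gushchin} and the equilibrium tests of \cite{dcb,jafarpour,bacic}, can hold for a particular $\varpi$ when \eqref{eq:cond} fails. We do not claim to contain them.

\section{Examples}\label{sec:ex}

Both examples are Cartesian products, for which $P_s$ is a Kronecker product. We use the fact that the total variation distance between two product distributions lies between the maximum and the sum of the distances between their factors.

\begin{example}
Consider $r\ge2$ complete communities of size $N\ge2$ with local coupling strength $K$. As in \cite[Example 1]{qin}, link each oscillator to its counterpart in each adjacent community. Let the weights of these links be given by a connected graph $\mathcal H$ on the communities, with integrated mixing time $\tau_{\mathcal H}$. Then
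\[
\max\Big\{\tau_{\mathcal H},\frac1{NK}\Big\}\le\tau\le\tau_{\mathcal H}+\frac1{NK}.
\]
So Theorem \ref{th:main} applies if $\delta(\tau_{\mathcal H}+1/(NK))<1$. By Theorem \ref{th:converse}, strong coupling at one level cannot, in the worst case, compensate for weak coupling at the other.

In contrast, $D_s^{\rm in}\le(N+r-2)K_m$, and so $\kappa_0\le(2-(N-2)(r-2))K_m$. If $(N-2)(r-2)\ge2$, the condition of \cite[Theorem 2]{qin} fails for every choice of weights.

For a chain of three communities with link weight $a$, Proposition \ref{pr:tau}(i) and (ii) give $\tau_{\mathcal H}=1/a$. As $N$ grows with $K$ and $\delta$ fixed, our condition tends to $a>\delta$. The $2$-norm condition requires $a>\sqrt{3N/2}\,\delta$, and the graph has $\kappa=0$.
\end{example}

\begin{example}
Let $\mathcal G$ be the hypercube with $n=2^m$ nodes and edge weight $K$. Then $\rho_*(s)\le\min\{1,me^{-2Ks}\}$, so $\tau\le(1+\ln m)/(2K)$. For $n=1024$, condition \eqref{eq:cond} holds if $K>1.66\,\delta$. The $2$-norm condition requires $K>11.3\,\delta$, and \cite[Theorem 2]{qin} does not apply for any $K$. If $K=4\delta$, all solutions starting in an arc of length $1.86$ converge to $\Sinf(0.43)$.
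\end{example}

\section{Concluding Remarks}

On any connected undirected subnetwork with $\delta\tau<1$, phases that start in an arc shorter than $\varphi_a$ have asymptotic spread at most the arcsine of the worst linear response. The condition needs no density assumption, and it is within a factor of two of the worst-case threshold on every such graph. Two questions remain open. We do not know the best constants in Theorem \ref{th:converse}. We also do not know the largest angle that can replace $\varphi_a$ for all graphs; it lies between $\varphi_a$ and the value $\pi-\varphi_s$ for uniformly weighted complete graphs.

\end{document}
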